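\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\NN}{\mathbb N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cR}{\mathcal R}
\newcommand{\SET}{\mathrm{SET}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\prob}{P}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title[A Complete Devil's Staircase in Poissonian Alignment]{A Complete Devil's Staircase for a Second Functional in Poissonian Sequence Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{Primary 60K35; Secondary 60D05, 52A10, 92D20}
\keywords{Sequence alignment, Hammersley process, convex geometry, last passage percolation, devil's staircase}

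\begin{abstract}
Consider the large-alphabet (Poisson) model of sequence alignment, in which an alignment is an increasing chain of Poisson points belonging to finitely many classes, and let $S$ and $T$ assign scores to the classes. We prove that, in the range where $S+sT$ is positive, the second derivative in $s$ of the limiting optimal score is a purely atomic measure. Its atoms are exactly the values of $s$ at which two finite alignments with different $T$-scores can tie. Hence, for positive $S$, the rescaled $T$-scores of $S$-optimal alignments have a common limit if and only if $T$ satisfies every integer relation that $S$ does. For uniformly random $S$ and $T$, the curvature studied by Hauser, Matzinger and Popescu is almost surely infinite in this model, and the mean deviation of the second functional is $o(n^{3/4})$. The case of a fixed finite alphabet is not settled here.
\end{abstract}

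\maketitle

\section{Introduction and Main Results}

An alignment of two random sequences has a composition as well as a score: it uses each kind of letter pair a certain number of times. Hauser and Matzinger \cite{HM} showed that the convex hull of the rescaled compositions converges to a deterministic set, in which a scoring function $S$ selects a face. Hauser, Matzinger and Popescu \cite{HMP} evaluated the $S$-optimal alignments with a second scoring function $T$. They bounded the deviation of this second functional by $n^{3/4}$, up to a logarithmic factor, wherever the limit set has positive curvature. They also proved that the curvature is almost surely positive when $S$ and $T$ are random.

Genericity statements of this kind hold for every convex body, and they leave three questions unanswered. What does the boundary of the limit set look like? Which scoring functions are exceptional? How large is the curvature? We answer all three for the Poisson model, which describes alignments over large alphabets. Up to a set of length zero, the relevant boundary turns out to consist of countably many segments, each produced by a tie between finite alignments.

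\subsection{Alignments in the Poisson Model}

Let $\cA$ be a finite set of \emph{classes}. Let $\Pi$ be the union of independent Poisson processes on $\RR^2$, one of intensity $\rho_\alpha>0$ for each $\alpha\in\cA$. An \emph{alignment} of length $n$ is a subset $\pi$ of $\Pi\cap[0,n]^2$ that is increasing in both coordinates. Its \emph{composition} $\vec N(\pi)\in\ZZ^{\cA}$ counts its points in each class.

The link with sequences is as follows. Draw two sequences uniformly from an alphabet of $k$ letters, a proportion $\rho_\alpha$ of which belong to class $\alpha$, and mark the point $(i,j)/\sqrt k$ whenever $X_i=Y_j$. As $k\to\infty$, the marked points converge in law to $\Pi$. With one class this is Hammersley's model \cite{Ham}, which governs longest common subsequences over large alphabets \cite{KLM}. With several classes it is the Hammersley model with random weights \cite{CP}.

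\subsection{Scoring Functions and the Limit Set}

A \emph{scoring function} is a vector $S\in\RR^{\cA}$, and we call it \emph{positive} if all its entries are positive. The score of $\pi$ is $S_\pi=\langle S,\vec N(\pi)\rangle$. We write $L_{n,S}$ for the largest score of an alignment of length $n$, and $\OPT_{n,S}$ for the set of alignments attaining it. By the superadditive ergodic theorem,
\begin{equation}\label{e:lln}
\frac{L_{n,S}}{n}\longrightarrow\lambda_S=\sup_{n>0}\frac{\E L_{n,S}}{n}<\infty
\quad\text{almost surely and in }L^1 .
\end{equation}
The function $S\mapsto\lambda_S$ is the support function of a compact convex set $\SET\subset\RR^{\cA}$, the limit of the convex hulls of the vectors $\vec N(\pi)/n$. As in \cite{HMP}, let $\SET_{S,T}\subset\RR^2$ be its image under $z\mapsto(\langle S,z\rangle,\langle T,z\rangle)$.

\subsection{The Problem and Its Background}

Fix $S$ and $T$, and put
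\[
S_s=S+sT,\qquad \lambda(s)=\lambda_{S_s},\qquad U=\{s\in\RR:\ S_s\text{ is positive}\}.
\]
The function $\lambda$ is convex, so its second derivative is a measure $\mu$. The maximisers of $x+sy$ over $\SET_{S,T}$ have second coordinates filling $[\lambda'(s-),\lambda'(s+)]$. Thus $\sqrt{1+s^2}\,\mu(ds)$ is arc length on the boundary of $\SET_{S,T}$, parametrised by the normal $(1,s)$. Atoms of $\mu$ are flat edges, and a positive density means finite curvature.

For finite $n$, the function $s\mapsto L_{n,S_s}$ is piecewise linear. It breaks only where two alignments with different $T$-scores tie, and hence only in the set of \emph{resonances}
\[
\cR=\bigl\{s:\ \langle z,S_s\rangle=0\neq\langle z,T\rangle\text{ for some }z\in\ZZ^{\cA}\bigr\}.
\]
This set is countable. When $S$ and $T$ are linearly independent it is also dense, so a weak limit of measures carried by $\cR$ could be any measure.

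The relation between a second functional and the derivative of the limiting score goes back to Hammersley and Welsh \cite{HW}; see \cite{Bates} for a general form. That ties can destroy the uniqueness of the limit was observed for alignments in \cite{HM}. In first passage percolation, Steele and Zhang \cite{SZ} proved that a tie produces a corner, and Krishnan, Rassoul-Agha and Sepp\"al\"ainen \cite{KRS} obtained a dense set of corners. These results exhibit atoms, but do not describe the rest of the second derivative. The closest result known to us is due to Foss, Konstantopoulos and Pyatkin \cite{FKP}, who found all points of nondifferentiability for a weighted random directed graph on the line. Their model has regeneration points, which the planar model lacks.

\subsection{Statement of the Main Results}

All results concern the Poisson model, with arbitrary intensities $\rho_\alpha>0$.

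\begin{theorem}\label{t:1}
For all $S,T\in\RR^{\cA}$ we have $\mu(U\setminus\cR)=0$, and $\mu(\{s\})>0$ for every $s\in U\cap\cR$. Equivalently, for $s_1<s_2$ in $U$,
\[
\lambda'(s_2+)-\lambda'(s_1-)=\sum_{s\in\cR\cap[s_1,s_2]}\bigl(\lambda'(s+)-\lambda'(s-)\bigr),
\]
and every term of the sum is positive.
\end{theorem}

For example, take two classes with scores $1$ and $s>0$. The limiting frequency of the second class in optimal alignments jumps at every rational $s$, is continuous at every irrational $s$, and increases only through its jumps. Its inverse function is a complete devil's staircase in the sense of Aubry \cite{Aubry}.

The next result identifies the exceptional scoring functions.

\begin{theorem}\label{t:2}
Let $S$ be positive, and let $V_S$ be the real span of $\{z\in\ZZ^{\cA}:\langle z,S\rangle=0\}$. The affine hull of the face of $\SET$ exposed by $S$ is a translate of $V_S$. If $T\perp V_S$, then
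\[
\max_{\pi\in\OPT_{n,S}}\Bigl|\frac{T_\pi}{n}-\lambda'(0)\Bigr|\longrightarrow0\quad\text{almost surely.}
\]
Otherwise $\max_{\pi,\pi'\in\OPT_{n,S}}|T_\pi-T_{\pi'}|/n$ does not tend to zero in probability.
\end{theorem}

Finally we take random scoring functions, as in \cite{HMP}. With $X_-=\max(-X,0)$, we measure the fluctuations of the optimal score by
\[
R_{n,S}=\max\Bigl\{1,\ \sup_{m\le n}\bigl\|(L_{m,S}-\lambda_Sm)_-\bigr\|_2\Bigr\}.
\]

\begin{theorem}\label{t:3}
Let $S$ and $T$ be independent and uniform on the unit sphere of $\RR^{\cA}$. For almost every $(S,T)$ the following hold.
\begin{enumerate}
\item The first coordinate has a unique maximiser $(x_0,y_0)$ on $\SET_{S,T}$, and the curvature there is infinite: $(y-y_0)^2=o(x_0-x)$ as $(x,y)\to(x_0,y_0)$ in $\SET_{S,T}$.
\item We have $R_{n,S}=O(\sqrt n)$ and, with the expectation taken over $\Pi$,
\[
\E\max_{\pi\in\OPT_{n,S}}|T_\pi-ny_0|=o\bigl(\sqrt{nR_{n,S}}\bigr)=o(n^{3/4}).
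\]
\end{enumerate}
\end{theorem}

Here $\sqrt{nR_{n,S}}$ is the order given by the curvature argument of \cite{HMP}. In the Poisson model that argument is therefore almost never sharp, whatever the size of the score fluctuations. We do not determine the exact order of the deviation. Nor do we treat a fixed finite alphabet: our proofs use the independence of disjoint regions and the invariance of $\Pi$ under area-preserving maps.

The idea of the proof is that ties arising at a large scale $\ell$ pass to much longer optimal alignments with a probability that does not decay with $\ell$. We place an ordinary stretch of the process between two exceptionally good stretches, which we call funnels. They attract the long alignment and shield the middle stretch from its surroundings. The middle stretch reproduces the convexity of $\lambda$ and, being finite, does so through ties. Thus resonances carry a fixed proportion of $\mu$ in arbitrarily small intervals, and a density theorem finishes the argument.

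Several ingredients adapt known techniques. Record scales, and boxes whose width is tied to the unknown fluctuation size, appear in the work of Basu, Sidoravicius and Sly \cite{BSS}; for the Efron--Stein inequality over slabs see also \cite{AB}. Lemma~\ref{l:count} is a counting argument in the style of Kesten \cite{Kesten}. Lemma~\ref{l:lower} follows \cite{NP,Chatterjee}. Planting a configuration that attracts optimal paths is the method of van den Berg and Kesten \cite{BK}, used at a fixed scale in \cite{KRS}. The main new steps are Lemmas~\ref{l:transfer}--\ref{l:main}, which transfer exact ties with constants independent of the scale.

\section{Preliminary Results and their Proofs}

We first record three classical inequalities.

\begin{theorem}\label{t:tools}
The process $\Pi$ has the following properties.
\begin{enumerate}
\item (BK inequality \cite{vdB}.) Let $A_1,\dots,A_k$ be increasing events depending on a bounded region. The probability that $\Pi$ contains disjoint subsets $\Pi_i\in A_i$, $i=1,\dots,k$, is at most $\prod_i\prob[A_i]$.
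\item (Harris inequality \cite[Theorem 20.4]{LP}.) If $F,G\ge0$ are non-increasing functions of the points in a given region, then $\E[FG]\ge\E F\,\E G$.
\item (Poincar\'e inequality and Mecke formula \cite[Theorems 18.7 and 4.1]{LP}.) For square integrable $F$, we have $\Var F\le\E\sum_{z\in\Pi}(F(\Pi)-F(\Pi\setminus\{z\}))^2$.
\end{enumerate}
\end{theorem}

\subsection{Paths and Units}

Fix $S,T$ and a compact interval $I\subset U$. After scaling $S$ and $T$, we may assume that the entries of $S_s$ are at most $1$ for $s\in I$. Unless stated otherwise, constants $c,C>0$ and the word ``large'' depend only on $\rho,S,T,I$. All estimates are uniform in $s\in I$, and we often omit $s$ from the notation. Note that $c\le\lambda(s)\le C$.

We describe the point $(x,y)$ by its \emph{time} $\tau=(x+y)/2$ and its \emph{offset} $\xi=(x-y)/2$. A \emph{path} is the graph of a $1$-Lipschitz function $\xi(\tau)$ on a compact interval. Its \emph{duration} is the length of the interval, its \emph{displacement} is its final minus its initial offset, and $\osc(\pi)$ is its largest minus its smallest offset. A path collects the points of $\Pi$ lying on it, other than its initial point, and is scored accordingly. Let $L_s(u,v)$ be the best $S_s$-score of a path from $u$ to $v$, or $-\infty$ if there is none. Almost surely, the optimal paths from $(0,0)$ to $(n,0)$ collect precisely the alignments in $\OPT_{n,S_s}$.

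If $v-u=(m,d)$ with $|d|\le m$, put $|v-u|=\sqrt{m^2-d^2}$. For a path $\pi$ from $u$ to $v$ we use two centred scores,
\[
H_s(\pi)=(S_s)_\pi-\lambda(s)m,\qquad Z_s(\pi)=(S_s)_\pi-\lambda(s)|v-u|,
\]
whose maxima are denoted by $H_s(u,v)$ and $Z_s(u,v)$. The first is additive under concatenation. Their difference $\kappa(u,v)=Z-H$ satisfies
\begin{equation}\label{e:kappa}
\frac{\lambda d^2}{2m}\le\kappa(u,v)\le\frac{\lambda d^2}{m}.
\end{equation}
Write $Z(m)=Z((0,0),(m,0))$. Since $\Pi$ is invariant under translations and the maps $(x,y)\mapsto(\theta x,y/\theta)$, the variable $Z(u,v)$ has the law of $Z(|v-u|)$.

Put $R_s(\ell)=R_{\ell,S_s}$. From $\E Z(m)\le0$, Chebyshev's inequality and superadditivity we get
\begin{equation}\label{e:basic}
\E|Z(m)|\le2R(m),\qquad \prob[Z(m)\ge-2R(m)]\ge\tfrac34,\qquad R(K\ell)\le KR(\ell)\quad(K\in\NN).
\end{equation}
By \eqref{e:lln} and bounded convergence, $R_s(\ell)=o(\ell)$. This is uniform on $I$, because $S_s\ge(1-C|s-s'|)S_{s'}$ gives $Z_s(m)_-\le Z_{s'}(m)_-+C|s-s'|m$.

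Given $\ell\ge r\ge1$, to work \emph{in the units $(\ell,r)$} means to divide times and the lengths $|v-u|$ by $\ell$, offsets by $\sqrt{\ell r}$, and scores by $r$. We never rescale $s$, $\lambda$, $\mu$ or $R$. The bounds \eqref{e:kappa} keep their form in these units. If $d$ is bounded and $m$ is bounded away from zero, then $u$ and $v$ can be joined once $r/\ell$ is small, and
\begin{equation}\label{e:parabola}
\kappa(u,v)=\frac{\lambda d^2}{2m}+o(1)\qquad(r/\ell\to0).
\end{equation}

\subsection{Fluctuation Estimates}

The first lemma replaces random endpoints by fixed ones.

\begin{lemma}\label{l:join}
Fix points $o,o'$ and $\ell>0$. Let $u,v$ range over the points for which there are paths $o\to u$ and $v\to o'$ of duration at most $\ell$, with $|u-o|,|o'-v|>0$. For every $a\in\RR$,
\[
\prob\bigl[\exists u,v:\ H(u,v)-\kappa(o,u)-\kappa(v,o')>a\bigr]\le2\prob\bigl[H(o,o')>a-4R(\ell)\bigr].
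\]
\end{lemma}

\begin{proof}
Moving $u$ slightly backwards and $v$ slightly forwards preserves the strict inequality. We may therefore restrict $u,v$ to rational points and then, by monotone convergence, to finite sets.

On the event on the left, take the earliest $v$ for which some $u$ works, breaking ties in a fixed order. This choice does not involve points later than $v$. By \eqref{e:basic}, with conditional probability at least $3/4$ we have $Z(v,o')\ge-2R(\ell)$, and then $H(u,o')-\kappa(o,u)>a-2R(\ell)$. On the event that some $u$ has this last property, take the latest one. This choice involves only points later than $u$, so $Z(o,u)\ge-2R(\ell)$ with conditional probability at least $3/4$. The claim follows from $(3/4)^2>1/2$.
\end{proof}

For the next lemma, fix $\ell,w>0$ and $r\ge1$. Consider paths of duration at most $\ell$ that stay within $w$ of their initial offset, and single out three kinds:
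\begin{enumerate}
\item[(i)] those with $H\ge r$;
\item[(ii)] those with $H\ge-r$ and displacement $\pm w$;
\item[(iii)] those with $H\ge-r$ and duration $\ell$.
\end{enumerate}
Let $p$ be the probability that a path of kind (i) or (ii) starts in the cell $[0,\ell]\times[0,w]$. Let $p'$ be the same probability with all three kinds allowed.

\begin{lemma}\label{l:count}
There is an absolute constant $p_0>0$ with the following properties.
\begin{enumerate}
\item[(a)] Let $p\le p_0$, $K\ge1$ and $a\ge0$. With probability at least $1-e^{CK-a/3}$, every path with times in $[0,K\ell]$ that meets $\{|\xi|\le w\}$ has $H/r+\osc/(4w)<a$.
\item[(b)] We always have $p'>p_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Cut a path into successive pieces. End a piece as soon as its value of $H$ reaches $r$, its displacement reaches $\pm w$, or its duration reaches $\ell$. Every piece has $H\le r+1\le2r$. Suppose there are $n$ pieces, $n'$ of them of kind (i) or (ii). All other pieces have $H<-r$, except possibly the last one and at most $K$ of duration $\ell$. As $\osc\le2nw$,
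\[
\frac Hr+\frac{\osc}{4w}\le3(n'+K+1)-\frac n2 .
\]
We may assume $a\ge3(K+1)$. If the left side is at least $a$, then $n'\ge n/6$ and $n\ge a/3-K-1$.

Tile the plane by translates of the cell. Successive pieces start in equal or adjacent cells. For given $n$, there are thus at most $CKn18^n$ ways to specify these cells and the pieces counted by $n'$. Different pieces collect different points, so by the BK inequality each specification has probability at most $p^{n/6}$. For small $p_0$ the total is at most $CKe^{-n}$. Summing over $n$ proves (a).

(b) If $n'$ also counts the pieces of kind (iii), then $H/r\le3(n'+1)-n$. An optimal path from $(0,0)$ to $(k\ell,0)$ has $n\ge k$ and, by \eqref{e:lln}, $H=o(k)$. Hence $n'\ge n/6$ with probability tending to one. If $p'\le p_0$, the count above would bound this probability by $Ce^{-k}$.
\end{proof}

\begin{lemma}\label{l:tail}
Let $R(\ell)\le r\le c\ell$, and work in the units $(\ell,r)$. For $K\ge1$ and $a\ge0$, with probability at least $1-e^{CK-ca}$, every path with times in $[0,K]$ that meets $\{|\xi|\le1\}$ satisfies $H+\osc<a$.
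\end{lemma}

\begin{proof}
Apply Lemma~\ref{l:count} with duration $1$, width $D$ and threshold $D^{5/4}$, where $D$ is a large integer. A path of kind (i) or (ii) from $u$ to $v$, with displacement $d$, satisfies $H+\lambda\sqrt D\,|d|\ge D^{5/4}$. If it starts in the cell, then $u$ and $v$ lie in $[0,2]\times[-2D,2D]$.

Suppose that $d\ge0$, and take $o=(-D,-D^{3/2})$ and $o'=-o$. When $r/\ell$ is small in terms of $D$, \eqref{e:parabola} gives
\[
\kappa(o,u)+\kappa(v,o')-\kappa(o,o')=-\lambda\sqrt D\,d+O(D).
\]
Also $R(2D\ell)\le2Dr$. By Lemma~\ref{l:join} and \eqref{e:basic}, such a path exists with probability at most
\[
2\prob[Z(o,o')>D^{5/4}-CD]\le CD^{-1/4}.
\]
The case $d\le0$ is symmetric. Fix $D\ge4^4$ so large that $p\le p_0$. The claim follows from Lemma~\ref{l:count}(a), since $H/D^{5/4}+\osc/(4D)\ge(H+\osc)/D^{5/4}$.
\end{proof}

Together with \eqref{e:basic}, the lemma provides a constant $A$ such that, in the same units and for all $m\le2$, we have $\prob[Z(m)\ge A]\le0.05$ and
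\begin{equation}\label{e:strip}
\prob\bigl[\text{some path $(0,0)\to(m,0)$ in $\{|\xi|\le A\}$ has }H\ge-4\bigr]\ge0.7 .
\end{equation}

Let $Z^*(m,W)$ be the largest value of $Z$ over the paths from time $0$ to time $m$ whose two endpoints have offsets in $[-W,W]$.

\begin{lemma}\label{l:cross}
Let $m,W\ge1$ and $r\ge R(\ell)$, with $r/\ell$ small in terms of $m$ and $W$. In the units $(\ell,r)$, for all $a\ge0$,
\[
\prob[Z^*(m,W)>a+C]\le CW^2\prob[Z(m+2)>a]\le CW^2e^{Cm-ca}.
\]
\end{lemma}

\begin{proof}
Cover $[-W,W]$ by unit intervals, and fix one interval for each endpoint. On the line through their centres, take $o$ at time $-1$ and $o'$ with $|o'-o|=m+2$. The time of $o'$ is $m+1+o(1)$. By \eqref{e:parabola}, endpoints $u,v$ in the two intervals satisfy
\[
\kappa(o,u)+\kappa(u,v)+\kappa(v,o')-\kappa(o,o')\le C,
\]
because the terms involving the slope of the line cancel. Now apply Lemma~\ref{l:join} and sum over the pairs of intervals. The last bound comes from Lemma~\ref{l:tail}.
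\end{proof}

\begin{lemma}\label{l:lower}
We have $R(\ell)\ge c\ell^{1/5}$.
\end{lemma}

\begin{proof}
Let $\ell$ be large, $r=R(\ell)$ and $w=\sqrt{\ell r}$. In the original units, let $\tilde L$ be the best score of a path from $(0,0)$ to $(\ell,0)$ in $[0,\ell]\times[-Aw,Aw]$. Then $\prob[\tilde L\ge\lambda\ell+Ar]\le0.05$.

Multiply all intensities by $(1+\epsilon)^2$, where $\epsilon\le1$. By dilation and \eqref{e:strip}, we now have $\tilde L\ge\lambda(1+\epsilon)\ell-4r$ with probability at least $0.7$. The two laws of the points in the rectangle are at total variation distance at most $C\epsilon\sqrt{\ell w}$. Taking $\epsilon=c/\sqrt{\ell w}$ therefore forces $\lambda\epsilon\ell\le(A+4)r$, which gives $\ell\le Cr^5$.
\end{proof}

Next we compare the fluctuations at neighbouring parameters.

\begin{lemma}\label{l:stable}
If $J=[t-\delta,t+\delta]\subset I$ and $\ell\delta\mu(J)\le R_t(\ell)$, then $R_s(\ell)\le CR_t(\ell)$ for all $s\in J$.
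\end{lemma}

\begin{proof}
We may assume that $\ell$ is large. Put $r_0=R_t(\ell)$ and $r=\sup_{s\in J}R_s(\ell)$. The optimal score is convex in $s$, so
\[
Z_{t+y}(m)+Z_{t-y}(m)\ge2Z_t(m)-r_0\qquad(m\le\ell,\ |y|\le\delta).
\]
Since $\E Z\le0$, it follows that $\E Z_s(m)\ge-3r_0$ for $s\in J$ and $m\le\ell$. If $\|Z_s(m)_+\|_2\le r/2$ for all these $s$ and $m$, the same inequality gives $r\le r/2+3r_0$, and we are done.

Otherwise fix $s,m$ with $\|Z_s(m)_+\|_2>r/2$, and pass to the units $(\ell,r)$. By the exponential tail in Lemma~\ref{l:tail}, $\prob[Z_s(m)\ge\gamma]\ge2\gamma$ for a constant $\gamma>0$. By the same lemma, with probability at least $\gamma$ such a score is reached inside a strip of constant width.

Take $k$ disjoint translates of this strip in the offset direction, where $k$ is a constant with $(1-\gamma)^{k/2}\le\gamma/4$. Select a successful path in one of them if there is one, and otherwise an optimal path $(0,0)\to(m,0)$. By Cauchy--Schwarz, the selected path has $\E H_s\ge\gamma/2$. Join it optimally to $(-K,0)$ and $(m+K,0)$, where $K\in\NN$. The joins use points independent of the selection, so each has $\E H_s\ge-3Kr_0/r-C/K$. Thus
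\[
0\ge\E Z_s(m+2K)\ge\frac\gamma2-\frac{6Kr_0}{r}-\frac{2C}{K}.
\]
A sufficiently large constant $K$ gives $r\le Cr_0$.
\end{proof}

We call $\ell$ a \emph{growth scale} for $s$ if
\[
R_s(2^{-i}\ell)\le2^{-i/10}R_s(\ell)\qquad(i=1,\dots,i_0).
\]
The constant $i_0\ge40$ is fixed by the next lemma. It shows that at such a scale the optimal score can exceed its linear limit by an amount of order $R(\ell)$.

\begin{lemma}\label{l:gain}
The constant $i_0$ can be chosen so that every large growth scale $\ell$ admits an $m\in[c\ell,C\ell]$ with $\prob[Z(m)\ge cR(\ell)]\ge c$.
\end{lemma}

\begin{proof}
Work in the units $(\ell,r)$ with $r=R(\ell)$, which is large by Lemma~\ref{l:lower}.

\emph{Step 1: a narrow block is poor with positive probability.} Choose $m_1\le1$ with $\|Z(m_1)_-\|_2\ge0.9$. Since $2^{-1/5}<0.9$, we have $m_1>1/4$. Put $\theta=2^{-40}$ and $m_0=m_1-2\theta$, so that $R(\theta\ell)\le r/10$. Fix $\omega\in(0,1)$ with $2\lambda\omega^2/\theta\le0.1$. Let $E$ be the event that every path from time $0$ to time $m_0$, with endpoint offsets in $[-\omega,\omega]$, has $H\le-0.1$.

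If $E$ fails, select a path witnessing this. If $E$ holds, select a path as in \eqref{e:strip} from the first of the strips $\{|\xi-3Ai|\le A\}$, $i=1,2,\dots$, that contains one. The index $G$ of that strip has a geometric tail. Join the selected path optimally to $(-\theta,0)$ and $(m_0+\theta,0)$. If it is too far away to be joined, then $G^2\ge c\ell/r$, and we use the trivial bound $Z\ge-\lambda\ell/r$ instead. The joins use independent points, so the negative part of each of their $Z$-values has $L^2$-norm at most $0.1$. Hence
\[
0.9\le\|Z(m_1)_-\|_2\le0.4+C\|G^2\mathbf 1_E\|_2\le0.4+C\prob[E]^{1/4}.
\]
So $\prob[E]\ge p_1$ for a constant $p_1>0$ that does not depend on $i_0$.

\emph{Step 2: some path must gain or bend.} Fix an integer $M$ and then $g\in(0,0.03]$ such that
\[
(2M+4)(1-p_1)^M\le\frac{p_0}2,\qquad 2g\le\frac{\lambda(\omega/4)^2}{2(2M+5)} .
\]
Apply Lemma~\ref{l:count}(b) with duration $(M+2)m_0$, width $\omega/2$ and threshold $g$. This is allowed because $gr\ge1$. The paths concerned lie in the box $[0,(2M+4)m_0]\times[-\omega,\omega]$, which we divide into blocks of duration $m_0$.

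Except with probability $p_0/2$, among any $M$ consecutive blocks there is one in which the translate of $E$ occurs. A path of kind (iii) then has $H\le-0.1$ across some block, so its part before or its part after that block has $H\ge g$. Consequently, with probability at least $p_0/2$, the box contains a path that either has $H\ge g$, or has $H\ge-g$ and displacement $\pm\omega/2$.

\emph{Step 3: fixed endpoints.} Choose $i_0$ so that $\zeta=2^{-i_0-1}$ satisfies $\zeta\le\omega/4$ and $\lambda\zeta+4(2\zeta)^{1/10}<g/2$. Cover the box by squares of side $\zeta$. For one of the two alternatives and one pair of squares, a path of that sort runs between the two squares with probability at least $c$. Let $o$ be the centre of the first square moved back by time $\zeta$, and $o'$ the centre of the second moved forward by $\zeta$.

Apply Lemma~\ref{l:join}, using $R(2\zeta\ell)\le(2\zeta)^{1/10}r$. With probability at least $c/2$ we get $H(o,o')\ge g/2$ in the first alternative, and $H(o,o')\ge-3g/2$ in the second. In the second, $\kappa(o,o')\ge2g$ by \eqref{e:kappa}. Either way $Z(o,o')\ge g/2$, so we can take $m=|o'-o|\in[\zeta/2,2M+5]$.
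\end{proof}

\begin{lemma}\label{l:regular}
For all $K,\ell\ge1$ we have $R(K\ell)\le CK^{2/3}R(\ell)$ and $R(\ell)\le C\sqrt\ell$.
\end{lemma}

\begin{proof}
We show that for every large $\ell$ there is an $\ell'\in[c\ell,\ell/2]$ with
\begin{equation}\label{e:descent}
R(\ell)\le(\ell/\ell')^{2/3}R(\ell').
\end{equation}
Iterating this gives the first claim. If $\ell$ is not a growth scale, \eqref{e:descent} holds by definition, even with exponent $1/10$.

If $\ell$ is a growth scale, take $m$ from Lemma~\ref{l:gain}. Put $\ell'=m/M$ for a large fixed integer $M$, and work in the units $(\ell',R(\ell'))$. Let $\tilde Z$ be the largest $H$ of a path $(0,0)\to(M,0)$ whose offsets at integer times lie in $[-M^2,M^2]$. By Lemma~\ref{l:tail},
\[
\prob[Z(M)\ge0,\ \tilde Z\ne Z(M)]\le e^{CM-cM^2}.
\]
Since $\E\tilde Z\le0$, Lemma~\ref{l:gain} yields $\Var\tilde Z\ge c\,(R(\ell)/R(\ell'))^2$.

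Now resample the points in one unit time slab, and keep the positions of a maximising path at integer times. This lowers $\tilde Z$ by at most a copy of $Z^*(1,M^2)_+$ plus a variable of $L^2$-norm at most $1$. The Efron--Stein inequality and Lemma~\ref{l:cross} give $\Var\tilde Z\le CM\log^2M$. As $\ell/\ell'\ge cM$, we obtain \eqref{e:descent} when $M$ is large.

For the second claim, return to the original units. Deleting a point affects the optimal score only if the point lies on a given optimal path. Theorem~\ref{t:tools}(3) thus gives $\Var Z(m)\le Cm$, so by Lemma~\ref{l:gain} we have $R(\ell)\le C\sqrt\ell$ at large growth scales. At every other large scale, $R(\ell)/\sqrt\ell\le R(\ell')/\sqrt{\ell'}$ for some $\ell'\in[c\ell,\ell/2]$, and we iterate.
\end{proof}

\subsection{Transferring Ties to Long Alignments}

Let $j_s(u,v)$ be the largest minus the smallest $T$-score of an $S_s$-optimal path from $u$ to $v$, and write $j_s(n)=j_s((0,0),(n,0))$. This is the jump at $s$ of the derivative of the piecewise linear function $s\mapsto L_s(u,v)$. It vanishes unless $s\in\cR$. For every $\epsilon>0$ we have $\epsilon j_s\le L_{s+\epsilon}+L_{s-\epsilon}-2L_s$, whence
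\begin{equation}\label{e:jump}
\mu(\{s\})\ge\sigma(s):=\limsup_{n\to\infty}\frac{\E j_s(n)}{n}.
\end{equation}
Here $\sigma$ is taken in the original units.

Let $R_s(\ell)\le r\le\ell$, and work in the units $(\ell,r)$. Fix $\Lambda\ge1$ and a region $Q$ in the slab $(0,\Lambda]\times\RR$, and put $u=(0,0)$, $v=(\Lambda,0)$. A path $\pi$ from time $0$ to time $\Lambda$, with displacement $d$, is called \emph{admissible} if it is $S_s$-optimal between its endpoints, collects a point in $Q$, and satisfies
\[
H_s(\pi)\ge H_s(u,v)-C_0(1+|d|)^{9/10}.
\]

\begin{lemma}\label{l:transfer}
The constant $C_0$ can be chosen so that the following holds. Let $Y\ge0$ be a function of the points in the slab that is non-increasing in the points outside $Q$. Suppose that whenever $Y>0$ we have $H_s(u,v)\ge C_0\Lambda^{2/3}$, and $j_s(x,y)\ge Y$ for the endpoints $x,y$ of every admissible path. Then
\[
\sigma(s)\ge\frac r\ell\cdot\frac{\E Y}{2\Lambda}.
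\]
\end{lemma}

\begin{proof}
Since $\E Z\le0$, there are arbitrarily large $n$ such that
\begin{equation}\label{e:n}
\E Z(n')\le\E Z(n)+1\qquad\text{for all }n'\ge n .
\end{equation}
Fix such an $n$, and consider the optimal paths from $(0,0)$ to $(n+\Lambda,0)$. For $\tau\in[0,n]$, put
\[
f_-(\xi)=H\bigl((0,0),(\tau,\xi)\bigr),\qquad f_+(\xi)=H\bigl((\tau+\Lambda,\xi),(n+\Lambda,0)\bigr).
\]
Cutting out the slab $(\tau,\tau+\Lambda]\times\RR$ shows that $\Theta=\max(f_-+f_+)$ has the law of $Z(n)$. Let $\xi_0$ be a maximiser, chosen as a function of $f_\pm$. Seen from $(\tau,\xi_0)$, the points in the slab form a Poisson process independent of $f_\pm$. We translate $u$, $v$, $Q$ and $Y$ accordingly.

The gain $\Gamma=Z(n+\Lambda)-\Theta$ satisfies $\E\Gamma\le1$ and $\Gamma\ge H(u,v)$. By Lemma~\ref{l:regular}, $\E\Gamma_+\le C\Lambda^{2/3}$. Let $\Gamma^\circ\le\Gamma$ be the gain when the points in $Q$ are deleted. For large $C_0$,
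\begin{equation}\label{e:out1}
\Gamma^\circ<C_0\Lambda^{2/3}
\end{equation}
with probability at least $3/4$.

Next, put $\Xi(d)=\max_{|\xi-\xi'|\le d}(f_-(\xi)+f_+(\xi'))-\Theta\ge0$. For $d\ge1$, place an independent slab of duration $d^{6/5}$ between the two halves, and join a maximising pair across it. By \eqref{e:kappa} and Lemma~\ref{l:regular}, the join has $\E H\ge-Cd^{4/5}$. Thus \eqref{e:n} gives $\E\Xi(d)\le Cd^{4/5}$. Markov's inequality at $d=1,2,4,\dots$ shows that, for large $C_0$,
\begin{equation}\label{e:out2}
\Xi(d)\le C_0(1+d)^{9/10}\qquad\text{for all }d\ge0
\end{equation}
with probability at least $3/4$.

Let $O$ be the event that \eqref{e:out1} and \eqref{e:out2} hold. On $O\cap\{Y>0\}$ we have $\Gamma>\Gamma^\circ$, so every optimal path collects a point in $Q$. Its part $\pi$ in the slab satisfies $H(u,v)\le\Gamma\le H(\pi)+\Xi(|d|)$. Hence $\pi$ is admissible, and its endpoints have $j_s(x,y)\ge Y$.

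The event $O$ does not depend on the points in $Q$. Given $f_\pm$ and those points, both $Y$ and $\mathbf 1_O$ are non-increasing in the other points of the slab. The Harris inequality and independence therefore give $\E[Y\mathbf 1_O]\ge\E Y\,\prob[O]\ge\E Y/2$.

Finally, fix one optimal path and take $\tau=0,\Lambda,2\Lambda,\dots$. Ties in different slabs can be resolved separately, so the values $j_s(x,y)$ for these slabs add up to at most $j_s(n+\Lambda)$. Thus $\E j_s(n+\Lambda)\ge n\E Y/(2\Lambda)$. Returning to the original units proves the lemma.
\end{proof}

In the last two lemmas of this section we assume that
\begin{equation}\label{e:setting}
\ell\text{ is a growth scale for }t,\qquad J=[t-\delta,t+\delta]\subset I,\qquad \ell\delta\mu(J)\le R_t(\ell).
\end{equation}
We work in the units $(\ell,r)$ with $r=\sup_{s\in J}R_s(\ell)$. By Lemma~\ref{l:stable}, $R_t(\ell)\le r\le CR_t(\ell)$. For a path $\pi$ of duration $m$, the last condition in \eqref{e:setting} implies that
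\begin{equation}\label{e:slopes}
\text{the slopes of $s\mapsto H_s(\pi)$ and of $s\mapsto Z_s(\pi)$ vary by at most $m/\delta$ on $J$.}
\end{equation}
Given $M$, a \emph{crossing} of a time slab is a path across it whose endpoints have offsets in $[-M^2,M^2]$. We now construct the funnels.

\begin{lemma}\label{l:funnel}
There are constants $\eta,\beta\in(0,1/4)$ and $h>0$ with the following property. Let $M$ be large, put $b=\beta M$ and $J_1=[t-2\eta\delta,t+2\eta\delta]$, and assume \eqref{e:setting} with $\ell$ large in terms of $M$. Then there are $m\in[M,2M]$ and $a\ge20b$ such that, with probability at least $e^{-hM}$, the slab of times $[0,m]$ satisfies:
\begin{enumerate}
\item[(F1)] $Z_s(m)\ge a-b$ for all $s\in J_1$;
\item[(F2)] every crossing has $Z_s\le a+b$ for all $s\in J_1$;
\item[(F3)] for all $s\in J_1$, any two crossings with $Z_s\ge a-12b$ intersect;
\item[(F4)] $\sum_{s\in J_1}j_s(m)\le CM/\delta$.
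\end{enumerate}
\end{lemma}

\begin{proof}
Put $q(m,a)=-\log\prob[Z_t(m)\ge a]$. Concatenate independent copies of the event in Lemma~\ref{l:gain}, and use \eqref{e:basic} on the remaining bounded stretch. This gives constants $g\in(0,1)$ and $h_0$ with
\[
q(M,gM)\le h_0M.
\]
In the other direction, Lemma~\ref{l:regular} allows us to apply Lemma~\ref{l:tail} in the units $(K\ell,CK^{2/3}r)$. This gives $q(m,a)\ge caK^{-2/3}-CM/K$ for $m\le2M$ and $M\ge K$. Fixing $K$ large, we obtain $c_1>0$ such that
\begin{equation}\label{e:qlower}
q(m,a)\ge c_1a\qquad(m\le2M,\ a\ge gM/2).
\end{equation}
Choose $k_0\in\NN$ with $2^{-k_0}h_0<c_1g/4$, and put $\beta=g/(40k_0)$.

We look for a pair $(m,a)$ satisfying
\begin{align}
q(m+2,a+b/4)&\ge q(m,a)+5\log M,\label{e:up}\\
2q(m+2,a-14b)&\ge q(m,a)+9\log M.\label{e:down}
\end{align}
Start at $(M,gM)$. If \eqref{e:up} fails, move up to $(m+2,a+b/4)$. If it holds and \eqref{e:down} fails, move down to $(m+2,a-14b)$. After any bounded number of moves, $k\le k_0$ of them downward, we have
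\[
m\le2M,\qquad a\ge gM/2,\qquad q(m,a)\le2^{-k}h_0M+O(\log M).
\]
For large $M$, \eqref{e:qlower} rules out $k=k_0$. It also gives $a\le2h_0M/c_1$, which rules out more than $8h_0/(c_1\beta)$ upward moves. So the procedure stops after a bounded number of moves. The final pair satisfies \eqref{e:up}, \eqref{e:down}, $a\ge gM/2\ge20b$ and $q(m,a)\le2h_0M$.

Consider the following three events:
\begin{itemize}
\item some crossing has $Z_t>a+b/2$;
\item two disjoint crossings both have $Z_t\ge a-13b$;
\item some crossing has $Z_{t-\delta}>C_1M$ or $Z_{t+\delta}>C_1M$.
\end{itemize}
We use Lemma~\ref{l:cross} with $W=M^2$. By \eqref{e:up}, the first event has probability at most $CM^{-1}e^{-q(m,a)}$. By the BK inequality and \eqref{e:down}, so does the second. For a large constant $C_1$, the third has probability at most $e^{-3h_0M}$. Put $h=3h_0$. With probability at least $e^{-hM}$, we then have $Z_t(m)\ge a$ while none of the three events occurs.

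Suppose this is the case, and let $\pi$ be a crossing with $Z_s(\pi)\ge0$ for some $s\in J_1$. Compare this value with those at $t\pm\delta$, which are at distance at least $\delta/2$ from $s$. By \eqref{e:slopes}, all slopes of $s\mapsto Z_s(\pi)$ on $J$ are at most $(2C_1+2)M/\delta$ in modulus. Fix $\eta$ with $2\eta(2C_1+2)\le\beta/2$. Then $|Z_s(\pi)-Z_t(\pi)|\le b/2$ on $J_1$, and (F1)--(F3) follow.

The $T$-scores of two such crossings differ by the difference of their slopes, hence by at most $CM/\delta$. The sum in (F4) is the difference between the $T$-scores of two paths that are optimal at the two ends of $J_1$, so (F4) follows too.
\end{proof}

The next lemma is the central estimate. Its constant $c_B$ does not depend on the scale.

\begin{lemma}\label{l:main}
For every $B\ge1$ there are $c_B>0$ and $\ell_B$ such that, if \eqref{e:setting} holds with $\ell\ge\ell_B$ and
\begin{equation}\label{e:doubling}
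R_t(\ell)\le B\,\ell\delta\,\mu([t-\eta\delta,t+\eta\delta]),
\end{equation}
then $\mu(J\cap\cR)\ge c_B\,\mu(J)$.
\end{lemma}

\begin{proof}
We choose $K\ge4$ large in terms of $B$, then $M$ large in terms of $K$, and then $\ell_B$. Take $m,a,b,J_1$ from Lemma~\ref{l:funnel}, and put $N=KM$ and $\Lambda=2m+N\le2N$. The times of the points
\[
u=(0,0),\qquad u'=(m,0),\qquad v'=(m+N,0),\qquad v=(\Lambda,0)
\]
divide the slab of times $[0,\Lambda]$ into two end slabs and a middle slab.

\emph{Step 1: the planted configuration.} Let $\mathcal E$ be the event that:
\begin{enumerate}
\item[(a)] (F1)--(F4) hold in both end slabs;
\item[(b)] for all $s\in J_1$, we have $H_s(u',v')\ge-b$, and every crossing of the middle slab has $H_s\le b$;
\item[(c)] for all $s\in J$, every path with times in $[0,\Lambda]$ that meets $\{|\xi|\le M^2\}$ has $H_s+\osc\le C_2N$.
\end{enumerate}

To estimate (b), consider $H_s(u',v')$ and the maximum of $H_s$ over the crossings of the middle slab. We have $R_s(N\ell)/r\le CN^{2/3}$. By Chebyshev's inequality and Lemma~\ref{l:tail} in the units $(N\ell,CN^{2/3}r)$, for each fixed $s\in J$ both quantities lie in $[-b/8,b/8]$ with probability tending to one as $M\to\infty$. Put $\epsilon=\beta/(8K)$. With probability at least $1/2$, these bounds hold on the whole grid $J\cap(t+\epsilon\delta\ZZ)$. By \eqref{e:slopes}, on two consecutive grid intervals both quantities are within $\epsilon N=b/8$ of convex functions. A convex function bounded in modulus by $b/4$ at three equally spaced points is bounded by $3b/4$ between them. Hence (b) has probability at least $1/2$.

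For (c), apply Lemma~\ref{l:tail} at $s=t\pm\delta$ to $O(M^2)$ translates. For intermediate $s$, \eqref{e:slopes} gives $H_s(\pi)\le\max_\pm H_{t\pm\delta}(\pi)+\Lambda$. So for a large constant $C_2$, (c) fails with probability at most $e^{-3hM}$. As the three slabs are independent,
\[
\prob[\mathcal E]\ge\tfrac14e^{-2hM}.
\]

Put $W=2C_2N$, so that $3W\le M^2$, and let $Q=(0,\Lambda]\times[-W,W]$. Suppose that $\mathcal E$ holds and $s\in J_1$. By (c), a path in the slab that meets $\{|\xi|\le2W\}$ and has $H_s\ge-b$ has oscillation at most $W$. Using $H\le Z$, we find for paths meeting $\{|\xi|\le2W\}$:
\begin{itemize}
\item a path across one end slab has $H_s\le a+b$;
\item a path across the whole slab has $H_s\le2a+3b$;
\item if a path across the whole slab has $H_s\ge2a-7b$, then its parts in the two end slabs are crossings with $Z_s\ge a-9b$.
\end{itemize}
Together with (F1) and (b), the second bound gives
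\begin{equation}\label{e:flat}
|H_s(u,v)-2a|\le3b\qquad(s\in J_1).
\end{equation}

For $s$ in the interior of $J_1$, define
\[
Y_s=\mathbf 1_{\mathcal E}\cdot\bigl(j_s(u,v)-j_s(u,u')-j_s(v',v)\bigr)_+ .
\]
On $\mathcal E$, all optimal paths $u\to u'$, $u'\to v'$, $v'\to v$ and $u\to v$, for all parameters in $J_1$, stay in $\{|\xi|\le W\}$. Deleting points outside $Q$ leaves these sets of optimal paths and their scores unchanged. It also preserves (F2), (F3), (c) and the upper bound in (b). So it preserves both $\mathcal E$ and the value of $Y_s$. Thus $Y_s$ is non-increasing in the points outside $Q$.

\emph{Step 2: admissible paths inherit the ties.} Suppose that $\mathcal E$ holds. Then $H_s(u,v)\ge b\ge C_0\Lambda^{2/3}$ for large $M$. Let $\pi$ be admissible at $s$, with endpoints $x,y$. By (c), $\osc(\pi)\le C_2N+C_0(1+\osc(\pi))^{9/10}$, so $\osc(\pi)\le W$. Hence $x$ and $y$ have offsets in $[-2W,2W]$. Since $C_0(1+W)^{9/10}\le b$ for large $M$, we also get $H_s(x,y)\ge2a-4b$. By continuity, $H(x,y)\ge2a-5b$ at all parameters in a neighbourhood of $s$. We argue at any such parameter.

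Optimal paths $x\to y$ and $u\to u'$ meet, by (F3). Exchanging their continuations at a common point gives
\[
H(x,u')+H(u,y)\ge H(x,y)+H(u,u')\ge3a-6b .
\]
The upper bounds of Step 1 then force $H(x,u')\ge a-9b$ and $H(u,y)\ge2a-7b$. So optimal paths $x\to u'$ and $u\to y$ meet as well, and the reverse exchange yields
\[
H(x,u')+H(u,y)=H(x,y)+H(u,u').
\]
Similarly, optimal paths $u\to y$ and $v'\to v$ meet in the last slab, so
\[
H(u,v)+H(v',y)\ge H(u,y)+H(v',v)\ge3a-8b .
\]
This forces $H(v',y)\ge a-11b$. Thus optimal paths $v'\to y$ and $u\to v$ meet, and the first inequality is again an equality. We combine the two identities. The centring terms cancel, and we obtain
\[
L(x,y)=L(x,u')+L(v',y)+L(u,v)-L(u,u')-L(v',v)
\]
throughout a neighbourhood of $s$. The first two terms on the right are convex in the parameter. Comparing the jumps of the derivatives at $s$ gives $j_s(x,y)\ge Y_s$. Lemma~\ref{l:transfer} and \eqref{e:jump} now show that
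\begin{equation}\label{e:atoms}
\mu(\{s\})\ge\frac r\ell\cdot\frac{\E Y_s}{2\Lambda}.
\end{equation}

\emph{Step 3: the configuration contains many ties.} In the present units, $L_s(u,v)=H_s(u,v)+\Lambda\ell\lambda(s)/r$. Take the second difference at $t$ with step $2\eta\delta$. Since $L_s(u,v)$ is piecewise linear, \eqref{e:flat} and \eqref{e:doubling} give on $\mathcal E$
\[
2\eta\delta\sum_{s\in\operatorname{int}J_1}j_s(u,v)\ \ge\ \frac{\Lambda\ell}{r}\,\eta\delta\,\mu([t-\eta\delta,t+\eta\delta])-12b\ \ge\ \frac{c\eta KM}{B}-12\beta M .
\]
By (F4), it follows that $\sum_sY_s\ge(cK/B-C)M/\delta$ on $\mathcal E$. We choose $K$ so that this is at least $1/\delta$. Since $Y_s=0$ for $s\notin\cR$, summing \eqref{e:atoms} over the countable set $\cR\cap\operatorname{int}J_1$ gives
\[
\mu(J\cap\cR)\ge\frac{r}{\ell\delta}\cdot\frac{\prob[\mathcal E]}{2\Lambda}\ge\frac{e^{-2hM}}{16KM}\,\mu(J).
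\]
The numbers $K$ and $M$ do not depend on $\ell$, $t$ or $\delta$.
\end{proof}

\section{Proofs of the Main Theorems}

\subsection{Proof of Theorem \ref{t:1}}

\begin{proof}
\emph{The measure $\mu$ is carried by the resonances.} Let $I_0$ be a compact interval in the interior of $I$. We show that, for $\mu$-almost every $t\in I_0$, Lemma~\ref{l:main} applies with one value of $B$ and arbitrarily small $\delta$.

First, growth scales have positive density. The sequence $\log_2R_t(2^i)-i/10$ has increments at most $9/10$ by \eqref{e:basic}, and it is at least $i/10-C$ by Lemma~\ref{l:lower}. It therefore equals its running maximum for at least $n/9-C$ indices $i\le n$. For each such index $i\ge i_0$, the number $2^i$ is a growth scale for $t$.

Next, fix $p\in\NN$ with $2^{-p}\le\eta$, and $k_1$ such that the closed $2^{-k_1}$-neighbourhood of $I_0$ lies in $I$. For $t\in I_0$ in the support of $\mu$, put
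\[
\epsilon_k=2^{-k}\mu([t-2^{-k},t+2^{-k}]),\qquad X_k(t)=\frac{\epsilon_{k-1}}{\epsilon_{k+p}}\quad(k>k_1).
\]
Partition $I_0$ into intervals of length $2^{-k-p}$, the last possibly shorter. On such an interval $F$ we have $X_k\le2^{p+1}\mu(F^+)/\mu(F)$, where $F^+$ is its closed $2^{-k+1}$-neighbourhood. These neighbourhoods have bounded overlap, so $\int_{I_0}X_k\,d\mu\le C$. By Fatou's lemma, $\mu$-almost every $t\in I_0$ satisfies
\begin{equation}\label{e:fatou}
\liminf_{n\to\infty}\frac1n\sum_{k_1<k\le2n}X_k(t)<\infty .
\end{equation}

Fix such a $t$, and put $e_i=2^{-i}R_t(2^i)$. By Lemma~\ref{l:regular},
\begin{equation}\label{e:decay}
e_{i'}\le C2^{-(i'-i)/3}e_i\qquad(i'\ge i).
\end{equation}
For all sufficiently large $i$, define $k(i)>k_1$ by $\epsilon_{k(i)}\le e_i<\epsilon_{k(i)-1}$. Then $k(i)\to\infty$. Also $k(i)\le2i$ eventually, because $e_i\ge2^{-i}$ and $\epsilon_k\le C2^{-k}$.

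Call $i$ \emph{bad} if $e_i>B\epsilon_{k(i)+p}$. The bad indices with $k(i)=k$ all have $B\epsilon_{k+p}<e_i<\epsilon_{k-1}$. By \eqref{e:decay}, their number is at most
\[
C(1+\log X_k)\mathbf 1_{\{X_k>B\}}\le CB^{-1/2}X_k .
\]
By \eqref{e:fatou}, we can choose $B=B(t)$ so that, for infinitely many $n$, fewer than $n/20$ indices $i\le n$ are bad. Hence infinitely many growth scales $2^i$ have an index that is not bad. For these, $\ell=2^i$ and $\delta=2^{-k(i)}$ satisfy \eqref{e:setting} and \eqref{e:doubling}. Lemma~\ref{l:main} gives
\[
\limsup_{\delta\to0}\frac{\mu(\cR\cap[t-\delta,t+\delta])}{\mu([t-\delta,t+\delta])}>0 .
\]
By the Lebesgue--Besicovitch differentiation theorem \cite[Section 1.7]{EG}, this ratio tends to zero for $\mu$-almost every $t\notin\cR$. So $\mu(I_0\setminus\cR)=0$. As $I_0$ and $I$ were arbitrary, $\mu(U\setminus\cR)=0$.

\emph{Every resonance is an atom.} Let $s\in I\cap\cR$, and choose $z\in\ZZ^{\cA}$ with $\langle z,S_s\rangle=0\ne\langle z,T\rangle$. Fix $\ell$ with $r=R_s(\ell)\le\ell$. We apply Lemma~\ref{l:transfer} with $\Lambda=1$ and with the region $Q$ that equals $(0,\ell]\times[-2\ell,2\ell]$ in the original units.

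Let $\mathcal E$ be the event that all points in $Q$ lie inside the square with opposite corners $u,v$ and are arranged as follows. There is an initial chain of $k$ points. It is followed by two chains with compositions $z_+$ and $z_-$, no point of one being comparable with a point of the other. Both are followed by a final chain of $k$ points. This event has positive probability and depends only on the points in $Q$.

On $\mathcal E$, an admissible path meets the square and therefore collects no points outside $Q$. Its score falls short of $L_s(u,v)$ by at most an amount independent of $k$. For large $k$, it must collect points of both the initial and the final chain. Between these points, the two middle chains give optimal routes whose $T$-scores differ by $|\langle z,T\rangle|$. Also $H_s(u,v)\ge C_0$ for large $k$. Lemma~\ref{l:transfer}, with $Y=\mathbf 1_{\mathcal E}|\langle z,T\rangle|/r$, and \eqref{e:jump} yield
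\begin{equation}\label{e:positive}
\mu(\{s\})\ge\sigma(s)>0 .\qedhere
\end{equation}
\end{proof}

\subsection{Proof of Theorem \ref{t:2}}

\begin{proof}
Here $0\in U$. The values of $\langle T,\cdot\rangle$ on the face exposed by $S$ form an interval of length $\lambda'(0+)-\lambda'(0-)=\mu(\{0\})$. By Theorem~\ref{t:1}, this length is zero exactly when $T\perp V_S$. This identifies the affine hull of the face.

Every $\pi\in\OPT_{n,S}$ satisfies
\begin{equation}\label{e:sandwich}
\frac{L_{n,S}-L_{n,S-\delta T}}{\delta}\le T_\pi\le\frac{L_{n,S+\delta T}-L_{n,S}}{\delta}\qquad(\delta>0).
\end{equation}
If $T\perp V_S$, then $\lambda$ is differentiable at $0$. Divide by $n$, apply \eqref{e:lln}, and let $\delta\to0$ along the rationals to obtain the almost sure convergence.

Otherwise $\sigma(0)>0$ by \eqref{e:positive}. The variables $j_0(n)/n\le CL_{n,S}/n$ are uniformly integrable, so they cannot tend to zero in probability.
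\end{proof}

\subsection{Proof of Theorem \ref{t:3}}

\begin{proof}
Fix $T$. Almost every $S\in\RR^{\cA}$ has no zero entry. For scoring functions near such an $S$, optimal alignments never use the classes with negative score, so these classes may be discarded. If none remain, all claims are trivial. We may therefore assume that $S$ is positive, and also that $T\neq0$.

By Theorem~\ref{t:1}, on every line parallel to $T$ the second derivative of $\lambda$ is singular within the positive orthant. A singular measure has derivative zero Lebesgue-almost everywhere. By Fubini's theorem, almost every positive $S$ satisfies
\begin{equation}\label{e:zero}
\mu([-\delta,\delta])=o(\delta)\qquad(\delta\to0).
\end{equation}
This property is unchanged when $S$ is multiplied by a positive number, so it also holds for almost every pair $(S,T)$ of unit vectors.

By \eqref{e:zero}, $\lambda$ is differentiable at $0$. So the maximiser $(x_0,y_0)=(\lambda(0),\lambda'(0))$ is unique, and $\lambda(s)=x_0+sy_0+o(s^2)$. For $(x,y)\in\SET_{S,T}$, take $s=K(y-y_0)$ in the inequality $x+sy\le\lambda(s)$. This gives $x_0-x\ge(K-o(1))(y-y_0)^2$ as $y\to y_0$. Since $K$ is arbitrary, (1) follows.

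For (2), let $I$ be a neighbourhood of $0$. Lemma~\ref{l:regular} gives $R_0(n)=R_{n,S}\le C\sqrt n$. Put $\delta=K\sqrt{R_0(n)/n}$, which tends to zero. By \eqref{e:zero}, $n\delta\mu([-\delta,\delta])=o(R_0(n))$. So for large $n$, Lemma~\ref{l:stable} and \eqref{e:basic} give $\E|Z_s(n)|\le CR_0(n)$ for $s=0,\pm\delta$, with $C$ independent of $K$. By \eqref{e:sandwich},
\[
\E\max_{\pi\in\OPT_{n,S}}|T_\pi-ny_0|\le n\mu([-\delta,\delta])+\frac{CR_0(n)}{\delta}
=\Bigl(o(1)+\frac CK\Bigr)\sqrt{nR_0(n)} .
\]
Letting $n\to\infty$ and then $K\to\infty$ completes the proof.
\end{proof}

\end{document}
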